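\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{goal}[theorem]{Goal}
\numberwithin{equation}{section}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}

\title{A mixed Douglas theorem for closed operators,\\ with optimal constants in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For bounded operators on Hilbert spaces, Lissy characterized when $Bu=Ax$ can be solved exactly in one component and approximately in another. We extend this mixed Douglas theorem to closed, densely defined $B$, and we make it quantitative. Range inclusion and majorization are equivalent when the space of unknowns is reflexive and the space of the approximate component is quasi-reflexive; neither assumption can be weakened. In Hilbert spaces, for closed $A$, a sequence of bounded factors replaces the discontinuous one. Still in Hilbert spaces, we prescribe $n$ bounds, one on $u$ and $n-1$ on the errors, and identify the least factor $\kappa_n$ by which they must in general be relaxed for $u$ to depend linearly on $x$. It equals $1$ exactly when $n\leqslant2$, and $\kappa_n=\frac12\sqrt n+O(n^{-1/32})$.
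\end{abstract}

\section{Introduction}

This note deals with the mixed form of Douglas' majorization and factorization theorem \cite{Dou} obtained by Lissy in \cite{Lis} (see Theorem \ref{th:lissy}). That theorem describes when an equation $Bu=Ax$ can be solved exactly in a first component, and with an arbitrarily small error in a second one. It concerns bounded operators on Hilbert spaces, it gives no bound on $u$, and one of its factors may be discontinuous. We address these three limitations.

We begin with closed, densely defined operators $B$ between Banach spaces, a case left open in \cite[Section 4]{Lis}. Theorem \ref{th:closed} settles it under a reflexivity and a quasi-reflexivity assumption, which Proposition \ref{prop:counter} shows to be necessary. We then prescribe, in Hilbert spaces, the size of $u$ and of each error. Majorization still characterizes range inclusion, with the same constants. Factorization costs a factor $\kappa_n$ that depends only on the number $n$ of bounds (Theorem \ref{th:quant}). Our most delicate result, Theorem \ref{th:kappa}, determines the optimal factor up to an additive error that tends to zero: $\kappa_n-\frac12\sqrt n\to0$.

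The motivation comes from linear control theory \cite{DR}, where $u$ is a control and a factorization is a linear control law; see \cite{DLM} for a recent use of \cite{Lis}. The unmixed theorem has been extended to Banach spaces and to unbounded operators in \cite{Dou,Emb,For,HS}. Some facts behind our constants are also known. The equality $\kappa_2=1$ is a case of the splitting of bilinear forms that satisfy a two-term bound \cite{PS,HM,ElM}, and ElMursi \cite{ElM} showed that general forms with a three-term bound need not split. The order of magnitude $\sqrt n$ can be derived from Kashin's Euclidean sections of $\ell_1^n$ \cite{Kas}, and a square-root gap for a related projection problem appears in \cite{Gap}. To our knowledge, the leading coefficient $\frac12$ and the vanishing of the next term are new. Section \ref{sec:ex} illustrates the unbounded case on a heat system.

\subsection{The mixed theorem for bounded operators}

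All spaces are over the same field $\K=\R$ or $\mathbb C$. We write $\D(T)$, $\mathcal R(T)$, $\mathcal N(T)$ for the domain, range and kernel of $T$, and $\mathcal L_c(E,F)$ for the bounded operators from $E$ to $F$. Brackets denote duality pairings or inner products. For matrices, $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ are the operator, trace and Hilbert--Schmidt norms. A Banach space $E$ is \emph{quasi-reflexive} if $\dim E^{**}/E<\infty$. Here is \cite[Theorem 2.1]{Lis}.

\begin{theorem}\label{th:lissy}
Let $X,U,Z_1,Z_2$ be Hilbert spaces, $A=(A_1,A_2)\in\mathcal L_c(X,Z_1\times Z_2)$ and $B=(B_1,B_2)\in\mathcal L_c(U,Z_1\times Z_2)$. The three properties below are equivalent.
\begin{itemize}
\item[(i)] For all $x\in X$ and $\varepsilon>0$, some $u\in U$ satisfies $B_1u=A_1x$ and $\|A_2x-B_2u\|\leqslant\varepsilon$.
\item[(ii)] There is $c$ with $\|A_1^*y\|\leqslant c\|B_1^*y\|$ for all $y\in Z_1$, and $B_1^*y_k\to B_2^*w$ implies $A_1^*y_k\to A_2^*w$.
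\item[(iii)] $A_1^*=D_1B_1^*$ and $A_2^*=(D_1+D_2\Pi)B_2^*$, where $\Pi$ is the orthogonal projection onto $\mathcal N(B_1)$, $D_1\in\mathcal L_c(U,X)$, and $D_2:\mathcal N(B_1)\to X$ is linear but possibly discontinuous.
\end{itemize}
\end{theorem}

Douglas' theorem is the case $Z_2=\{0\}$.

\subsection{Unbounded operators and prescribed tolerances}

From now on, $X,U,Z_1,\dots,Z_n$ are Banach spaces, $Z=Z_1\times\dots\times Z_n$, and
$$A:\D(A)\subset X\to Z\ \text{ is linear},\qquad B:\D(B)\subset U\to Z\ \text{ is linear, closed and densely defined}.$$
The components of $A$, $B$ and $w\in Z^*$ are denoted by $A_i$, $B_i$ and $w_i$. We want to characterize two properties.

\begin{goal}\label{goal1}
Here $n=2$. Given $x\in\D(A)$ and $\varepsilon>0$, obtain $u\in\D(B)$ with $B_1u=A_1x$ and $\|A_2x-B_2u\|\leqslant\varepsilon$.
\end{goal}

\begin{goal}\label{goal2}
Here $n\geqslant1$, and $M,\varepsilon_2,\dots,\varepsilon_n>0$ are fixed. Given $x\in\D(A)$, obtain $u\in\D(B)$ with
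$$B_1u=A_1x,\qquad \|u\|\leqslant M\|x\|,\qquad \|A_ix-B_iu\|\leqslant\varepsilon_i\|x\|\quad(2\leqslant i\leqslant n).$$
\end{goal}

\begin{remark}
Theorem \ref{th:lissy} cannot simply be transcribed, because $A$, $B_1^*$ and $B_2^*$ no longer determine whether Goal \ref{goal1} holds. Take $X=Z_1=\K$, $U=Z_2=L^2(0,1)$, $Ax=(x,0)$, and the closed operators $Bu=(u(0),u')$ and $\tilde Bu=(u(1)-u(0),u')$ with domain $H^1(0,1)$. Then $B_2=\tilde B_2$, and both $B_1^*$ and $\tilde B_1^*$ have domain $\{0\}$. The goal is reached for $B$ with constant functions. It fails for $\tilde B$, since $|u(1)-u(0)|\leqslant\|u'\|$.
\end{remark}

We start from the following duality for a single target. It is standard in control theory, at least for bounded operators (see \cite{Lio,TWX}).

\begin{proposition}\label{prop:dual}
Let $U$ be reflexive, $z\in Z$ and $M,\varepsilon_2,\dots,\varepsilon_n>0$. Then
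\begin{equation}\label{eq:ineq}
|\langle z,w\rangle|\leqslant M\|B^*w\|+\sum_{i\geqslant2}\varepsilon_i\|w_i\|\qquad\forall w\in\D(B^*)
\end{equation}
if and only if there are $u\in U$ and $e_i\in Z_i^{**}$, with $\|u\|\leqslant M$ and $\|e_i\|\leqslant\varepsilon_i$, such that
\begin{equation}\label{eq:rep}
\langle z,w\rangle=\langle u,B^*w\rangle+\sum_{i\geqslant2}\langle e_i,w_i\rangle\qquad\forall w\in\D(B^*).
\end{equation}
If every $e_i$ lies in $Z_i$, then \eqref{eq:rep} means that $u\in\D(B)$ and $z-Bu=(0,e_2,\dots,e_n)$.
\end{proposition}

\begin{proof}
Under \eqref{eq:ineq}, the form $(B^*w,w_2,\dots,w_n)\mapsto\langle z,w\rangle$ is well defined on a subspace of $U^*\times Z_2^*\times\dots\times Z_n^*$. It has norm at most $1$ for the weighted sum norm in \eqref{eq:ineq}, and a Hahn--Banach extension gives \eqref{eq:rep}. The converse is clear. The last assertion holds because the graph of $B$, being closed, is the pre-annihilator of its annihilator $\{(-B^*w,w):w\in\D(B^*)\}$.
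\end{proof}

\section{Main results}

Our first theorem answers Goal \ref{goal1}.

\begin{theorem}\label{th:closed}
Let $n=2$ and let $U$ be reflexive. Assume that $Z_2$ is quasi-reflexive or that $B$ is bounded. Then (i) and (ii) are equivalent.
\begin{itemize}
\item[(i)] (mixed range inclusion) Goal \ref{goal1} holds.
\item[(ii)] (mixed majorization) If $w^k\in\D(B^*)$, $B^*w^k\to0$ and $(w_2^k)$ is bounded, then $\langle Ax,w^k\rangle\to0$ for every $x\in\D(A)$.
\end{itemize}
If $Z_2$ is reflexive, it suffices to check (ii) when $(w_2^k)$ converges in norm. If $U,Z_2$ are Hilbert spaces and $A$ is closed, (i) and (ii) are also equivalent to:
\begin{itemize}
\item[(iii)] (mixed bounded factorization) There are $C_k\in\mathcal L_c(\D(A),\D(B))$, $k\geqslant1$, the domains carrying their graph norms, such that $B_1C_k=A_1$ for all $k$ and $B_2C_kx\to A_2x$ for all $x\in\D(A)$.
\end{itemize}
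\end{theorem}

\begin{remark}
This contains Theorem \ref{th:lissy}. For bounded operators, a convergent sequence $(w_2^k)$ may be replaced by its limit, so condition (ii) of Theorem \ref{th:lissy} implies ours. Given our (iii), put $D_1=C_1^*$. Since $C_k-C_1=\Pi(C_k-C_1)$, the vector $(A_2^*-D_1B_2^*)w$ is the weak limit of $(C_k-C_1)^*\Pi B_2^*w$. This defines $D_2$ on $\mathcal R(\Pi B_2^*)$, and any linear extension gives (iii) of Theorem \ref{th:lissy}. The latter implies (ii) of that theorem, because $\Pi B_1^*=0$.
\end{remark}

For Goal \ref{goal2} we need a constant. Let $\kappa_n$ be the supremum of the numbers $\kappa\geqslant0$ for which there are $d\geqslant1$ and real symmetric positive semidefinite $d\times d$ matrices $R_1,\dots,R_n$ such that
\begin{equation}\label{eq:kappa}
S:=R_1+\dots+R_n\neq0,\qquad \kappa\|Sx\|\leqslant\sum_{i=1}^n\|R_ix\|\quad\forall x\in\R^d.
\end{equation}

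\begin{theorem}\label{th:quant}
Let $X,U,Z_2,\dots,Z_n$ be Hilbert spaces and $M,\varepsilon_2,\dots,\varepsilon_n,\lambda>0$. Consider the following properties.
\begin{itemize}
\item[(i)] (range inclusion with bounds) Goal \ref{goal2} holds.
\item[(ii)] (majorization) For all $x\in\D(A)$ and $w\in\D(B^*)$,
$$|\langle Ax,w\rangle|\leqslant\|x\|\Big(M\|B^*w\|+\sum_{i\geqslant2}\varepsilon_i\|w_i\|\Big).$$
\item[(iii)$_\lambda$] (factorization with loss $\lambda$) There is a linear map $C:\D(A)\to\D(B)$ such that, for all $x\in\D(A)$,
$$B_1Cx=A_1x,\qquad\|Cx\|\leqslant\lambda M\|x\|,\qquad\|A_ix-B_iCx\|\leqslant\lambda\varepsilon_i\|x\|\quad(2\leqslant i\leqslant n).$$
\end{itemize}
Then (iii)$_1\Rightarrow$ (i) $\Leftrightarrow$ (ii) $\Rightarrow$ (iii)$_{\kappa_n}$. For each $\lambda<\kappa_n$, there are finite-dimensional data for which (i) holds and (iii)$_\lambda$ fails.
\end{theorem}

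\begin{theorem}\label{th:kappa}
We have $\kappa_1=\kappa_2=1$, and $\kappa_n\geqslant2/\sqrt3$ for $n\geqslant3$. There is an absolute constant $c_0$ such that, for every $n\geqslant1$,
$$0\leqslant\kappa_n-\frac{\sqrt n}{2}\leqslant\min\Big(\frac12,\ c_0\,n^{-1/32}\Big).$$
\end{theorem}

In particular, with two components as in \cite{Lis}, range inclusion, majorization and factorization are equivalent with identical constants. With three or more components this is no longer true.

\subsection{Closed operators}

\begin{proof}[Proof of Theorem \ref{th:closed}]
Assume (i). With $u$ as in Goal \ref{goal1}, we have $|\langle Ax,w^k\rangle|\leqslant\|u\|\|B^*w^k\|+\varepsilon\|w_2^k\|$. Letting $k\to\infty$ and then $\varepsilon\to0$ gives (ii).

\medskip
Assume (ii), and fix $z=Ax$ and $\varepsilon_2>0$. Then \eqref{eq:ineq} holds for some $M$. Otherwise we could find $w^k$ with $1=\langle z,w^k\rangle>k\|B^*w^k\|+\varepsilon_2\|w_2^k\|$, which contradicts (ii). Let $\mathcal E$ be the set of $e_2\in Z_2^{**}$ for which \eqref{eq:rep} holds with some $u\in U$. It is an affine subspace, and $0\in\overline{\mathcal E}$ by Proposition \ref{prop:dual}. By the same proposition, (i) will follow once we know that $0\in\overline{\mathcal E\cap Z_2}$.

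If $B$ is bounded, testing \eqref{eq:rep} with $w=(0,w_2)$ gives $e_2=z_2-B_2u$, so $\mathcal E\subset Z_2$. If $Z_2$ is quasi-reflexive, let $\pi:Z_2^{**}\to Z_2^{**}/Z_2$ be the quotient map and $\mathcal E_0=\mathcal E-\mathcal E$. The affine space $\pi(\mathcal E)$ is finite-dimensional, hence closed. It therefore contains $0$ and equals $\pi(\mathcal E_0)$. Choose a linear right inverse $s:\pi(\mathcal E_0)\to\mathcal E_0$ of $\pi$; it is continuous. If $e^k\in\mathcal E$ tends to $0$, then $e^k-s\pi e^k$ lies in $\mathcal E\cap Z_2$ and tends to $0$. This proves (i).

\medskip
Suppose that $Z_2$ is reflexive and that (ii) fails. After extracting and rescaling, we have $\langle Ax,w^k\rangle=1$, $B^*w^k\to0$, and $(w_2^k)$ converges weakly. By Mazur's lemma, there are convex combinations $\tilde w^k$ of the $w^j$, $j\geqslant k$, such that $(\tilde w_2^k)$ converges in norm. They still satisfy $\langle Ax,\tilde w^k\rangle=1$ and $B^*\tilde w^k\to0$. So convergent sequences suffice.

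\medskip
Clearly (iii) implies (i). For the converse we introduce, for any $n$,
\begin{equation}\label{eq:Sigma}
\Sigma(x)=\{(u,A_2x-B_2u,\dots,A_nx-B_nu):\ u\in\D(B),\ B_1u=A_1x\}.
\end{equation}
Since $B$ is closed, $\Sigma(0)$ is a closed subspace of $U\times Z_2\times\dots\times Z_n$. When $\mathcal R(A_1)\subset\mathcal R(B_1)$, each $\Sigma(x)$ is a coset of $\Sigma(0)$, and this coset depends linearly on $x$.

Now let $n=2$, and give $U\times Z_2$ the Hilbert norm $(\|u\|^2+k\|e\|^2)^{1/2}$, as in Tikhonov regularization. Let $(C_kx,E_kx)$ be the point of $\Sigma(x)$ orthogonal to $\Sigma(0)$. It is linear in $x$, and $BC_kx=Ax-(0,E_kx)$. Suppose that $x_j\to x$ in $\D(A)$ and $(C_kx_j,E_kx_j)\to(u,e)$. Then $(u,e)\perp\Sigma(0)$, and $(u,e)\in\Sigma(x)$ because $B$ is closed. By the closed graph theorem, $C_k$ and $E_k$ are bounded on $\D(A)$, and hence so is $BC_k$. Finally, $(C_kx,E_kx)$ has the least norm in $\Sigma(x)$. With $u$ as in Goal \ref{goal1}, this gives $\|E_kx\|^2\leqslant\|u\|^2/k+\varepsilon^2$. Thus $E_kx\to0$.
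\end{proof}

We next show that the assumptions on $U$, and the quasi-reflexivity of $Z_2$, cannot be relaxed.

\begin{proposition}\label{prop:counter}
Let (i), (ii), (iii) be as in Theorem \ref{th:closed}.
\begin{itemize}
\item[(a)] For every non-reflexive $U$, there are bounded $A,B$, with $Z_2=\K$, satisfying (ii) but not (i).
\item[(b)] For every $Z_2$ that is not quasi-reflexive, there are Hilbert spaces $U,Z_1$, a bounded $A$ and a closed densely defined $B$ satisfying (ii) but not (i).
\item[(c)] For every reflexive $U$ not isomorphic to a Hilbert space, there are bounded $A,B$ between reflexive spaces, with $Z_2=\K$, satisfying (i) but not (iii).
\end{itemize}
\end{proposition}

\begin{proof}
We first make a general construction. Let $V$ be a Banach space and $(\phi_m)$ a sequence in $V^{**}$. We claim that there are a closed subspace $V_0\subset V$ and $\Gamma\in\mathcal L_c(V^{**},\ell^2)$ such that:
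\begin{itemize}
\item $\Gamma$ is injective on the closed span $W$ of $V_0$ and the $\phi_m$;
\item each $\Gamma\phi_m$ is a limit of vectors $\Gamma v$ with $v\in V_0$ and $\|v\|\leqslant\|\phi_m\|$.
\end{itemize}
We build increasing countable sets $\mathcal V_j\subset V$ and $\mathcal F_j$ in the unit ball of $V^*$, starting from $\mathcal V_1=\{0\}$. Given $\mathcal V_j$, take $\mathcal F_j$ norming the separable space spanned by $\mathcal V_j$ and the $\phi_m$. For all integers $m,r\geqslant1$ and each finite subset of $\mathcal F_j$, Goldstine's theorem gives $v\in V$ with $\|v\|\leqslant\|\phi_m\|$ that agrees with $\phi_m$ up to $1/r$ on this subset. Adding these vectors to $\mathcal V_j$ defines $\mathcal V_{j+1}$. Let $V_0$ be the closed span of $\bigcup\mathcal V_j$, and let $(f_k)$ enumerate $\bigcup\mathcal F_j$, which norms $W$. Then $\Gamma\phi=(2^{-k}\langle\phi,f_k\rangle)_k$ has both properties.

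\medskip
(a) Take $V=U$ and a single $\phi\in U^{**}\setminus U$. Set $X=\K$, $Z_1=\ell^2\times U/V_0$ and
$$B_1u=(\Gamma u,u+V_0),\qquad A_1x=(x\Gamma\phi,0),\qquad A_2=0,\qquad B_2=0.$$
The second property gives $|\langle Ax,w\rangle|\leqslant|x|\|\phi\|\|B^*w\|$, hence (ii). If $B_1u=A_1(1)$, then $u\in V_0$ and $\Gamma u=\Gamma\phi$. So $u=\phi$, which is impossible.

\medskip
(b) Take $V=Z_2$. Since $V^{**}/V$ is infinite-dimensional, we can choose $\phi_m\to0$ whose classes in $V^{**}/V$ admit continuous biorthogonal functionals. The two properties force $V_0\neq\{0\}$. Fix $v_0\in V_0\setminus\{0\}$, and define $\Phi\in\mathcal L_c(\ell^2,W)$ by $\Phi t=\sum_m2^{-m}t_m(v_0+\phi_m)$. By biorthogonality, $\Phi t\in V$ only if $t=0$. Set $X=\K$, $U=\ell^2\times\overline{\Gamma V_0}$, $Z_1=\ell^2$ and
$$Ax=(0,xv_0),\qquad B(t,\Gamma v)=(\Gamma v-\Gamma\Phi t,\ v)\quad(t\in\ell^2,\ v\in V_0).$$
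The operator $B$ is well defined, closed and densely defined. If $B_1(t,\Gamma v)=0$, then $v=\Phi t$, so $t=0$ and $v=0$. Hence (i) fails.

Now fix $m$, and take $t$ with $\Phi t=v_0+\phi_m$. Choose $v_j\in V_0$, $j\geqslant1$, with $\|v_j\|\leqslant\|\phi_m\|$ and $\Gamma v_j\to\Gamma\phi_m$. The vectors $u_j=(t,\Gamma(v_0+v_j))$ are bounded by some $M_m$, and $Bu_j=A(1)+(\Gamma v_j-\Gamma\phi_m,v_j)$. Pairing with $w\in\D(B^*)$ and letting $j\to\infty$ gives
$$|\langle A(1),w\rangle|\leqslant M_m\|B^*w\|+\|\phi_m\|\|w_2\|.$$
Since $\phi_m\to0$, (ii) holds.

\medskip
(c) By the Lindenstrauss--Tzafriri theorem \cite{LT}, a Banach space that is not isomorphic to a Hilbert space has an uncomplemented closed subspace. Let $N\subset U$ be one. Take $X=Z_1=U/N$, let $B_1$ be the quotient map and $A_1$ the identity, and put $A_2=0$, $B_2=0$. Then (i) holds. If $B_1C=A_1$ with $C$ bounded, then $\mathrm{Id}-CB_1$ is a bounded projection onto $N$, a contradiction.
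\end{proof}

\subsection{Factorization with prescribed bounds}

We record three consequences of \eqref{eq:kappa}. First, $\kappa^2S^2\leqslant n\sum R_i^2$ and $\sum\tr R_i^2\leqslant\tr S^2$, so $\kappa_n\leqslant\sqrt n$ is finite. Second, complex Hermitian matrices lead to the same constant. Indeed, they act on $\R^{2d}$, and conversely \eqref{eq:kappa} extends to $x\in\mathbb C^d$ by the triangle inequality in $\R^2$. Third, \eqref{eq:kappa} compares the support functions of two compact convex sets. It therefore gives, for every $x\in\K^d$,
\begin{equation}\label{eq:incl}
\kappa Sx=\sum_iR_ie_i\quad\text{for some }e_1,\dots,e_n\in\K^d\text{ with }\|e_i\|\leqslant\|x\|.
\end{equation}

The next proposition reduces the general problem to the matrices in \eqref{eq:kappa}.

\begin{proposition}\label{prop:ext}
Let $X,H_1,\dots,H_n$ be Hilbert spaces and $E$ a subspace of $H=H_1\oplus\dots\oplus H_n$. Let $T:E\to X$ be linear, with $\|Tv\|\leqslant\sum_i\|v_i\|$ on $E$. Then there are $D_i\in\mathcal L_c(H_i,X)$ with $\|D_i\|\leqslant\kappa_n$ and $Tv=\sum_iD_iv_i$ on $E$.
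\end{proposition}

\begin{proof}
Closed balls are compact for the weak operator topology, so it suffices to treat each finite-dimensional subspace of $E$. Replacing $H_i$ by the $i$-th projection of that subspace, and $X$ by its image under $T$, we may assume that all spaces are finite-dimensional.

Choose an extension $D=(D_1,\dots,D_n):H\to X$ of $T$ that minimizes $\kappa=\max_i\|D_i\|$, and suppose $\kappa>0$. The dual of this norm is a sum of trace norms. By the Hahn--Banach theorem, there is $W=(W_i):X\to H$ such that
$$\sum_i\|W_i\|_1=1,\qquad\tr(DW)=\kappa,\qquad\tr(D'W)=0\ \text{ whenever }D'_{|E}=0.$$
The last condition says that $\mathcal R(W)\subset E$. Let $W_i=V_iR_i$ be the polar decomposition, with $R_i\geqslant0$ on $X$. Since $\sum\tr R_i=1$,
$$\sum_i\|(D_iV_i-\kappa)R_i^{1/2}\|_2^2\leqslant\kappa^2-2\kappa\tr(DW)+\kappa^2=0.$$
Thus $D_iW_i=\kappa R_i$, and for every $x$,
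$$\kappa\Big\|\sum_iR_ix\Big\|=\|DWx\|=\|TWx\|\leqslant\sum_i\|W_ix\|=\sum_i\|R_ix\|.$$
Hence $\kappa\leqslant\kappa_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:quant}]
Clearly (iii)$_1$ implies (i). Proposition \ref{prop:dual}, applied to $z=Ax$ with $\|x\|=1$, shows that (i) and (ii) are equivalent.

\medskip
Assume (i). After rescaling the norms, we may take $M=\varepsilon_i=1$. Put $H_1=U$ and $H_i=Z_i$ for $i\geqslant2$. With the notation \eqref{eq:Sigma}, let $E=\Sigma(0)^\perp$, and let $Lx$ be the point of $\Sigma(x)$ that lies in $E$. By (i), $\Sigma(x)$ contains some $e$ with $\max_i\|e_i\|\leqslant\|x\|$. For $v\in E$, it follows that
$$|\langle Lx,v\rangle|=|\langle e,v\rangle|\leqslant\|x\|\sum_i\|v_i\|.$$
So the identity $\langle x,Tv\rangle=\langle Lx,v\rangle$ defines a linear map $T:E\to\overline{\D(A)}$ to which Proposition \ref{prop:ext} applies. The vector $(D_i^*x)_i-Lx$ is orthogonal to $E$, so it belongs to $\Sigma(0)$. Hence $(D_i^*x)_i\in\Sigma(x)$. This is (iii)$_{\kappa_n}$, with $Cx=D_1^*x$ and $A_ix-B_iCx=D_i^*x$.

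\medskip
Finally, let $\lambda<\kappa_n$. Choose matrices satisfying \eqref{eq:kappa} with $\kappa>\lambda$, and then $\delta>0$ so small that $M=\sqrt{1+n\delta^2}$ satisfies $\lambda M<\kappa$. Take $X=Z_1=\dots=Z_n=\K^d$ and $\varepsilon_i=1$. Let $U=(\K^d)^n$, with $\|u\|^2=\|u_1\|^2+\delta^2\sum_{i\geqslant2}\|u_i\|^2$, and set
$$A_1=\kappa S,\qquad B_1u=\sum_{i=1}^nR_iu_i,\qquad A_i=0,\quad B_iu=u_i\quad(i\geqslant2).$$
Then (i) holds by \eqref{eq:incl}. If $C=(C_1,\dots,C_n)$ satisfied (iii)$_\lambda$, we would have $\kappa S=\sum R_iC_i$ with $\|C_i\|\leqslant\lambda M$. Taking traces would give $\kappa\leqslant\lambda M$, a contradiction.
\end{proof}

\subsection{The value of the optimal constant}

We now prove Theorem \ref{th:kappa}. All spaces in this subsection are real.

\begin{proof}[Proof of Theorem \ref{th:kappa}: small values of $n$]
Clearly $\kappa_1=1$, and adding zero matrices shows that $(\kappa_n)$ is nondecreasing.

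Let $n=2$. After restricting to $\mathcal R(S)$, we may assume that $S$ is invertible. Since $0\leqslant S^{-1/2}R_1S^{-1/2}\leqslant1$, there are $x\neq0$ and $t\in[0,1]$ with $R_1x=tSx$. Then $R_2x=(1-t)Sx$, and \eqref{eq:kappa} gives $\kappa\leqslant1$.

For $n=3$, take unit vectors $a_1,a_2,a_3\in\R^2$ with sum $0$, and $R_ix=\langle x,a_i\rangle a_i$. Then $S=\frac32\mathrm{Id}$. The numbers $t_i=\langle x,a_i\rangle$ have sum $0$, so $|t_i|\leqslant\frac12\sum_j|t_j|$. Therefore $(\sum|t_i|)^2\geqslant2\sum t_i^2=3\|x\|^2$, and \eqref{eq:kappa} holds with $\kappa=2/\sqrt3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:kappa}: lower bound]
We use Gordon's inequality \cite[Corollary 1.2]{Gor}. Let $\Omega$ be a nonempty closed subset of the unit sphere of $\R^N$, and let $G\in\R^{q\times N}$, $g\in\R^N$, $h\in\R^q$ have independent standard Gaussian entries. Then
$$\E\min_{v\in\Omega}\|Gv\|\geqslant\E\|h\|-\E\max_{v\in\Omega}\langle g,v\rangle.$$
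We may assume $n\geqslant3$. Fix $1\leqslant r<\sqrt{n/2}$, and take $\R^N=(\R^{2m})^n$, $q=mn$ and $\Omega=\{v:\|v\|=1,\ \sum\|v_i\|\leqslant r\}$. As $m\to\infty$, the right-hand side is at least
$$\E\|h\|-r\,\E\max_i\|g_i\|=\sqrt{mn}-r\sqrt{2m}+o(\sqrt m).$$
This is positive for large $m$, so there is a $G$ whose kernel $E$ misses $\Omega$. Then $\dim E\geqslant mn$, and $r\|v\|\leqslant\sum\|v_i\|$ on $E$. Apply Proposition \ref{prop:ext} to $T=r\,\mathrm{Id}_E$. Each $D_i$ is defined on $\R^{2m}$, so
$$r^2mn\leqslant\|T\|_2^2\leqslant\sum_i\|D_i\|_2^2\leqslant2mn\,\kappa_n^2.$$
Letting $r\to\sqrt{n/2}$ gives $\kappa_n\geqslant\sqrt n/2$.
\end{proof}

The upper bound takes three steps. The first writes a projection as the mean of the identity and a reflection, a classical device; the resulting bound $(1+\sqrt n)/2$ is familiar from projection constants (compare \cite{KLL}). The second shows that an example with $\kappa\geqslant\sqrt n/2$ has an approximate symmetry. The third uses this symmetry to remove the additive $\frac12$. It is inspired by the Alon--Boppana bound \cite{Nil} and by resolvent arguments such as that of \cite{BSS}.

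\begin{proof}[Proof of Theorem \ref{th:kappa}: upper bound]
Let \eqref{eq:kappa} hold. We may assume that $\tr S=1$ and that $a:=2\kappa/\sqrt n\geqslant1$. All implied constants below are absolute; in particular, they do not depend on $d$.

On $H=(\R^d)^n$, let $P_I$ be the projection onto the blocks indexed by $I\subset\{1,\dots,n\}$, and write $P_i=P_{\{i\}}$. Set
$$\Lambda=\operatorname{diag}(R_1,\dots,R_n),\qquad\Delta x=(x,\dots,x),\qquad\omega(Y)=\tr(\Lambda Y).$$
The functional $\omega$ is positive, $\omega(1)=1$, and $\omega(Y)=\sum_i\omega(P_iYP_i)$. Let $Q$ be the orthogonal projection onto $E=\mathcal R(\Lambda\Delta)$. Its kernel is $\{e:\sum R_ie_i=0\}$, and $J=2Q-1$ is an isometry. Finally, put
$$L=aQ\Delta,\qquad K=LL^*,\qquad b=1+3n^{-1/2}.$$

\emph{Step 1: the bound $(1+\sqrt n)/2$.} Let $\|x\|\leqslant1$, and take $e$ as in \eqref{eq:incl}. Then $Qe=\kappa Q\Delta x$, that is,
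\begin{equation}\label{eq:L}
Lx=\frac{2}{\sqrt n}\,Qe=\frac{e+Je}{\sqrt n},\qquad\max_i\|e_i\|\leqslant1.
\end{equation}
Hence $\|P_IL\|\leqslant1+\sqrt{|I|/n}$, and so
\begin{equation}\label{eq:K}
0\leqslant K\leqslant4Q,\qquad P_IKP_I\leqslant\big(1+\sqrt{|I|/n}\big)^2P_I.
\end{equation}
Since $Q\Lambda\Delta=\Lambda\Delta$ and $\Delta^*\Lambda\Delta=S$, we have $\tr(\Delta^*\Lambda L)=a$. Expanding the square gives $\|\Lambda^{1/2}(L-a\Delta)\|_2^2=\omega(K)-a^2$. With \eqref{eq:K} for $|I|=1$, we obtain
\begin{equation}\label{eq:a}
1\leqslant a^2\leqslant\omega(K)\leqslant(1+n^{-1/2})^2\leqslant b,\qquad\|\Lambda^{1/2}(L-a\Delta)\|_2^2\leqslant3n^{-1/2}.
\end{equation}
In particular $\kappa\leqslant(1+\sqrt n)/2$. From now on we may assume that $n$ is large.

\medskip
\emph{Step 2: an approximate symmetry.} We claim that
\begin{equation}\label{eq:sym}
\eta:=\|(K-1)\Lambda(K-1)-\Lambda\|_1=O(n^{-1/4}).
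\end{equation}
Let $v\in E$. By \eqref{eq:L}, $\|L^*v\|\leqslant\frac2{\sqrt n}\sum_j\|v_j\|$. Moreover, for each $i$,
$$\sum_j\|v_j\|\leqslant\|v\|+\sqrt n\,(\|v\|^2-\|v_i\|^2)^{1/2}.$$
Squaring gives $\|v_i\|^2\leqslant\langle(b-K/4)v,v\rangle$. The operators $K$ and $Q$ commute, and $K\leqslant4<4b$. So $\Theta=Q(b-K/4)^{-1}$ is positive semidefinite, with range $E$. Taking $v=\Theta^{1/2}y$ shows that $\|P_i\Theta^{1/2}\|\leqslant1$ for all $i$, whence $\omega(\Theta)\leqslant1$.

For $0\leqslant s\leqslant4$, we have
$$\frac1{b-s/4}=\frac s{b^2}+\frac{(s-2b)^2}{b^2(4b-s)}\geqslant\frac s{b^2}+\frac{(s-2b)^2}{4b^3}.$$
Apply this to $K$ on $E$, and use $\omega(K)\geqslant1$. We find $\omega\big((K-2bQ)^2\big)\leqslant4b(b^2-1)=O(n^{-1/2})$. Now $\|\Lambda Y\|_1\leqslant\|\Lambda^{1/2}Y\|_2$ for every $Y$, because $\tr\Lambda=1$. Together with \eqref{eq:a}, this yields
$$\|\Lambda(K-2Q)\|_1=O(n^{-1/4}),\qquad\|\Lambda(L-a\Delta)\|_1=O(n^{-1/4}).$$
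Since $(1-Q)\Lambda\Delta=0$ and $\|L\|\leqslant2$, the operator
$$2(1-Q)\Lambda Q=(1-Q)\Lambda(L-a\Delta)L^*-(1-Q)\Lambda(K-2Q)$$
also has trace norm $O(n^{-1/4})$. The claim \eqref{eq:sym} now follows from $\|K-1\|\leqslant3$ and the identity
$$(K-1)\Lambda(K-1)-\Lambda=(K-2Q)\Lambda(K-1)+J\Lambda(K-2Q)-2Q\Lambda(1-Q)-2(1-Q)\Lambda Q.$$

\medskip
\emph{Step 3: random principal submatrices.} Put $F=\sqrt n\,(K-1)$ and $\mu=\omega(F)\geqslant0$. By \eqref{eq:a}, $a^2\leqslant1+\mu/\sqrt n$, so
\begin{equation}\label{eq:mu}
\kappa\leqslant\frac{\sqrt n}2+\frac\mu4.
\end{equation}
It remains to bound $\mu$. Let
$$p=\lfloor n^{1/16}\rfloor\geqslant2,\qquad k=p^3,\qquad\tau=p^{-1/2},\qquad\zeta=2\sqrt k+\frac k{\sqrt n}+\tau.$$
For $|I|\leqslant k$, \eqref{eq:K} shows that $F_I:=P_IFP_I\leqslant(\zeta-\tau)P_I$. Let $G_I$ be the inverse of $\zeta-F_I$ on $\mathcal R(P_I)$, extended by zero. Then $0\leqslant G_I\leqslant P_I/\tau$. Write $\E_l$ for the average over all sets $I$ with $l$ elements, so that $\E_lP_I=l/n$, and define
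$$g_l=\frac nl\,\E_l\,\omega(G_I)>0\qquad(1\leqslant l\leqslant k).$$

We derive a recursive inequality for $g_l$. Let $1\leqslant l<k$, $|I|=l$ and $j\notin I$. By the Schur complement formula, the $j$-th diagonal block of $G_{I\cup\{j\}}$ is the inverse of $\Xi_{j,I}$, where $\Xi_{j,I}$ is the $j$-th diagonal block of $\zeta-F-FG_IF$ and is positive definite. Therefore
$$g_{l+1}=\sum_j\E_l\big[\tr(R_j\Xi_{j,I}^{-1})\,\big|\,j\notin I\big].$$
We have $(\tr R_j)^2\leqslant\tr(R_j\Xi_{j,I}^{-1})\tr(R_j\Xi_{j,I})$ and $\sum_j\tr R_j=1$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:CS}
\frac1{g_{l+1}}\leqslant\sum_j\E_l\big[\tr(R_j\Xi_{j,I})\,\big|\,j\notin I\big]\leqslant\zeta-\mu-\E_l\sum_{j\notin I}\omega(P_jFG_IFP_j).
\end{equation}
In the last inequality we dropped a factor $n/(n-l)\geqslant1$ in front of the subtracted term, which is nonnegative.

The sum over $j\notin I$ equals $\omega(FG_IF)-\omega(F_IG_IF_I)$. Since $\|\E_lG_I\|\leqslant l/(n\tau)$, the definition of $\eta$ gives
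$$\E_l\,\omega(FG_IF)=n\tr\big((K-1)\Lambda(K-1)\,\E_lG_I\big)\geqslant lg_l-\frac{l\eta}\tau.$$
On the other hand, $F_IG_IF_I=\zeta^2G_I-\zeta P_I-F_I$, so
$$\E_l\,\omega(F_IG_IF_I)=\frac ln\,(\zeta^2g_l-\zeta-\mu)\leqslant\frac ln\,\zeta^2g_l.$$
Inserting both estimates in \eqref{eq:CS}, we obtain
\begin{equation}\label{eq:rec}
l\Big(1-\frac{\zeta^2}n\Big)g_l+\frac1{g_{l+1}}\leqslant\sigma:=\zeta-\mu+\frac{k\eta}\tau\qquad(1\leqslant l<k).
\end{equation}

The positivity of the $g_l$ now forces $\sigma$ to be large. Set $c=(k-p)(1-\zeta^2/n)$, which is positive for large $n$, and $h_j=\sqrt c\,g_{k-p+j}$ for $0\leqslant j\leqslant p$. By \eqref{eq:rec}, $h_{j-1}+1/h_j\leqslant\sigma/\sqrt c$ for $1\leqslant j\leqslant p$. Multiply by $s_j^2$, where $s_j=\sin\frac{j\pi}{p+1}$, and sum:
$$\frac\sigma{\sqrt c}\sum_{j=1}^ps_j^2\geqslant\sum_{j=1}^{p-1}\Big(\frac{s_j^2}{h_j}+s_{j+1}^2h_j\Big)\geqslant2\sum_{j=1}^{p-1}s_js_{j+1}=2\cos\Big(\frac\pi{p+1}\Big)\sum_{j=1}^ps_j^2.$$
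Since $k=p^3$ and $n\geqslant p^{16}$, we have $c=k(1-O(p^{-2}))$. Hence
$$\sigma\geqslant2\sqrt k\,(1-O(p^{-2}))=2\sqrt k-O(p^{-1/2}).$$
But $\eta=O(p^{-4})$ by \eqref{eq:sym}, so the definition of $\sigma$ gives $\sigma=2\sqrt k-\mu+O(p^{-1/2})$. We conclude that $\mu=O(p^{-1/2})=O(n^{-1/32})$, and \eqref{eq:mu} ends the proof.
\end{proof}

\section{An example: a heat cascade controlled from the boundary}\label{sec:ex}

Unbounded operators $B$ arise when one uses Dirichlet controls in $L^2$ and measures the final state in $L^2$. The example below only illustrates Theorem \ref{th:closed}; its conclusion can also be reached by the moment method. Let $T>0$, $u\in U=L^2(0,T)$ and $y^0,z^0\in L^2(0,\pi)$, and consider
\begin{equation}\label{eq:heat}
\left\{\begin{array}{ll}
\partial_ty=\partial_{xx}y,\qquad\partial_tz=\partial_{xx}z+y&\text{in }(0,T)\times(0,\pi),\\
y(t,0)=u(t),\quad y(t,\pi)=z(t,0)=z(t,\pi)=0&\text{for }t\in(0,T),\\
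y(0)=y^0,\qquad z(0)=z^0.
\end{array}\right.
\end{equation}
We identify $L^2(0,\pi)$ with $\ell^2$ through the basis $\sqrt{2/\pi}\sin(jx)$, $j\geqslant1$. Solutions are understood coefficientwise: $y_j'=-j^2y_j+c_ju$ and $z_j'=-j^2z_j+y_j$, where $c_j=j\sqrt{2/\pi}$.

\begin{proposition}
There are $C_k\in\mathcal L_c(L^2(0,\pi)^3,L^2(0,T))$ such that, for all $(y^0,z^0,z^T)$, the solution $(y^k,z^k)$ of \eqref{eq:heat} with $u=C_k(y^0,z^0,z^T)$ satisfies $y^k(T)=0$, and $z^k(T)\to z^T$ in $L^2(0,\pi)$.
\end{proposition}

\begin{proof}
Let $Bu=(y(T),z(T))$ for zero initial data, with domain the set of $u$ for which this pair lies in $\ell^2\times\ell^2$. Then $B$ is the adjoint of the operator defined on finitely supported sequences by
$$(B_0w)(t)=\sum_jc_j\big(w_{1,j}+(T-t)w_{2,j}\big)e^{-j^2(T-t)}.$$
So $B$ is closed. Its domain contains the controls that vanish near $T$, hence is dense, and $B^*$ is the closure of $B_0$. The operator $B$ is unbounded: for $u=\delta^{-1/2}\mathbf 1_{(T-\delta,T)}$ and $j^2\delta\leqslant1$, we have $y_j(T)\geqslant c_j\sqrt\delta/e$, so $\|Bu\|\to\infty$ as $\delta\to0$. Let $A(y^0,z^0,z^T)=(0,z^T)-f$, where $f$ is the state at time $T$ for $u=0$. The $j$-th coefficients of $f$ are $O(e^{-j^2T})$.

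By \cite[Theorem 1.2]{ABGT}, the functions $e^{-j^2s}$ and $se^{-j^2s}$, $j\geqslant1$, have a biorthogonal family in $L^2(0,T)$ whose norms are $O(e^{\theta j^2})$ for every $\theta>0$. Hence there is a constant $c_T$ such that
$$|w_{1,j}|+|w_{2,j}|\leqslant c_T\,e^{j^2T/2}\|B^*w\|,$$
first for finitely supported $w$, and then on $\D(B^*)$ by closure. Suppose that $B^*w^k\to0$ and that $(w_2^k)$ is bounded. The estimate shows that $\langle f,w^k\rangle\to0$ and that $w_2^k\to0$ weakly. So (ii) of Theorem \ref{th:closed} holds, and (iii) is the desired conclusion.
\end{proof}

\section{Further consequences, comments and open problems}

\paragraph{A kernel criterion.} Let $n=2$, with $U$ and $Z_2$ reflexive. Let $\mathcal W$ be the Hausdorff completion of $\D(B^*)$ for the seminorm $\|B^*w\|+\|w_2\|$, and extend $B^*$ to $\mathcal W$ by continuity. Condition (ii) of Theorem \ref{th:closed}, for convergent sequences, can be restated as follows. Goal \ref{goal1} holds if and only if every form $\langle Ax,\cdot\rangle$ extends continuously to $\mathcal W$ and vanishes on the kernel of the extended $B^*$. This is a version of \cite[Proposition 2.6]{Lis} with no injectivity assumption, as asked for in \cite[Section 4]{Lis}.

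\paragraph{Reflexive spaces.} It is stated in \cite[Section 4]{Lis} that Theorem \ref{th:lissy} remains valid in reflexive spaces. Theorem \ref{th:closed} does give a majorization criterion in that setting. The factorization, however, fails if $D_1$ has to be defined on the whole of $U^*$. In Proposition \ref{prop:counter}(c), the identity $A_1^*=D_1B_1^*$ would give $A_1=B_1D_1^*$, which we have excluded.

\paragraph{Extension of operators and sums of ellipsoids.} The constant in Proposition \ref{prop:ext} is optimal. To see this, take $E=\{(R_ix)_i:x\in\K^d\}$ and $Tv=\kappa\sum v_i$ with the matrices of \eqref{eq:kappa}, and compute traces in $\kappa S=\sum D_iR_i$. Thus the best constant for extending Hilbert-valued operators from subspaces of $\ell_1$-sums of $n$ Hilbert spaces is $\frac12\sqrt n+o(1)$. By transposition, $\kappa_n$ is also the worst-case loss in the usual sufficient condition for an ellipsoid $T(\mathrm{Ball})$ to lie in a sum $\sum_{i\leqslant n}T_i(\mathrm{Ball})$, namely that $T=\sum T_iC_i$ with contractions $C_i$ (see \cite{BTN}).

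\paragraph{Open problems.} We do not know the exact value of $\kappa_n$ for any $n\geqslant3$; in particular, is $\kappa_3=2/\sqrt3$? The exponent $1/32$ comes from our estimates, and the true order of $\kappa_n-\frac12\sqrt n$ remains to be found. We have also not determined for which non-Hilbertian spaces $Z_2$ the factorization (iii) of Theorem \ref{th:closed} remains valid.

\begin{thebibliography}{99}

\bibitem{ABGT} F. Ammar-Khodja, A. Benabdallah, M. Gonz\'alez-Burgos and L. de Teresa. The Kalman condition for the boundary controllability of coupled parabolic systems. Bounds on biorthogonal families to complex matrix exponentials. \emph{J. Math. Pures Appl.}, 96:555--590, 2011.

\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41:1704--1721, 2012.

\bibitem{BTN} A. Ben-Tal and A. Nemirovski. \emph{Lectures on Modern Convex Optimization}. SIAM, 2001.

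\bibitem{DLM} L. Davron, P. Lissy and S. Marx. Control and stabilization of cascade coupled systems: application to a 1-d heat and wave coupled system. arXiv:2603.09829, 2026.

\bibitem{DR} S. Dolecki and D. L. Russell. A general theory of observation and control. \emph{SIAM J. Control Optim.}, 15:185--220, 1977.

\bibitem{Dou} R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. \emph{Proc. Amer. Math. Soc.}, 17:413--415, 1966.

\bibitem{ElM} M. ElMursi. Decomposition of bilinear forms as sums of bounded forms. \emph{J. Operator Theory}, 75(2), 2016. arXiv:1411.0504.

\bibitem{Emb} M. R. Embry. Factorization of operators on Banach space. \emph{Proc. Amer. Math. Soc.}, 38:587--590, 1973.

\bibitem{For} M. Forough. Majorization, range inclusion, and factorization for unbounded operators on Banach spaces. \emph{Linear Algebra Appl.}, 449:60--67, 2014.

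\bibitem{Gor} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, pages 84--106. Springer, 1988.

\bibitem{HM} U. Haagerup and M. Musat. The Effros--Ruan conjecture for bilinear forms on $C^*$-algebras. \emph{Invent. Math.}, 174:139--163, 2008.

\bibitem{HS} S. Hassi and H. de Snoo. Factorization, majorization, and domination for linear relations. arXiv:1411.5922, 2014.

\bibitem{Kas} B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 41:334--351, 1977.

\bibitem{KLL} H. K\"onig, D. R. Lewis and P.-K. Lin. Finite dimensional projection constants. \emph{Studia Math.}, 75:341--358, 1983.

\bibitem{LT} J. Lindenstrauss and L. Tzafriri. On the complemented subspaces problem. \emph{Israel J. Math.}, 9:263--269, 1971.

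\bibitem{Lio} J.-L. Lions. Remarks on approximate controllability. \emph{J. Anal. Math.}, 59:103--116, 1992.

\bibitem{Lis} P. Lissy. Mixing Douglas' and weak majorization and factorization theorems. arXiv:2411.09305, 2024.

\bibitem{Nil} A. Nilli. On the second eigenvalue of a graph. \emph{Discrete Math.}, 91:207--210, 1991.

\bibitem{PS} G. Pisier and D. Shlyakhtenko. Grothendieck's theorem for operator spaces. \emph{Invent. Math.}, 150:185--217, 2002.

\bibitem{TWX} E. Tr\'elat, G. Wang and Y. Xu. Characterization by observability inequalities of controllability and stabilization properties. \emph{Pure Appl. Anal.}, 2:93--122, 2020.

\bibitem{Gap} \emph{A square-root gap between simultaneous $K$-closedness and common projections in weighted Hilbert spaces}. Preprint, arXiv:2612.25902, 2026.

\end{thebibliography}
\end{document}
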